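# The Computational Threshold of Sparse Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random sparse components can be extracted efficiently from a noisy tensor. Consider a tensor of order $p\ge3$ and dimension $d$, with $K$ components of sparsity $s$ and Gaussian noise of level $\sigma$. The difficulty is governed by the effective rank $N=K+\sigma^2d^p$, and the threshold is $N_*=\max\{(d/s)^p,d^{p/2}\}$, up to factors $d^{\epsilon}$. Below the threshold, a polynomial-time method finds $K$ and all supports exactly, and estimates the components at the oracle rate $\sigma\sqrt s$ with no bias from their overlaps. Above it, polynomials of degree $d^{\Omega(\epsilon)}$ cannot even detect whether a given set of coordinates belongs to one component, although recovery remains statistically possible up to $N\approx d^p/s$. For third-order tensors, sparsity therefore breaks the $d^{3/2}$ barrier of overcomplete decomposition once $s\ll\sqrt d$, and allows nearly $d^3$ components when $s$ is small.

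## 1 Introduction

A sparse tensor decomposition writes a multiway array as a sum of rank-one terms, each involving only a few coordinates in every mode. The terms may describe overlapping groups of users, items and contexts, for example. Sun, Lu, Liu and Cheng (2017) began the statistical theory of this problem with the Tensor Truncated Power (TTP) method. For a third-order tensor of dimension $d$ with $K$ incoherent components of sparsity $s$, their bound consists of a sparse noise term and a model error of order $\sqrt K/s$. It requires $K=o(s^{3/2})$ when a good starting point is supplied, and their global statement requires $K=O(s)$.

These conditions suggest that sparser components are harder to separate. They also fall well short of the dense random case, where $K$ can approach $d^{3/2}$ and polynomial-time methods are believed to stop. A basic question remains: how many sparse components can be recovered efficiently, and under how much noise?

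We answer this question for random components in every fixed order $p\geq3$. Let the components have norm of order one, let the noise have variance $\sigma^2$ per entry, and let $d^\epsilon\le s\le d^{1-\epsilon}$. Define

$$N=\underbrace{K}_{\text{interference}}+\underbrace{\sigma^2d^p}_{\text{noise}},\qquad N_*=\max\{(d/s)^p,\ d^{p/2}\}.\tag{1.1}$$

There are three phases. We establish the last two already for equal weights and random-sign entries.

| Effective rank | Conclusion |
|---|---|
| $N\le d^{-\epsilon}N_*$ | All components are recovered in polynomial time, at the rate $\sigma\sqrt s$. |
| $d^{\epsilon}N_*\le N\le d^{p-\epsilon}/s$ | Exhaustive search succeeds, but low-degree polynomials fail. |
| $N\ge d^{p+\epsilon}/s$ | Every estimator fails. |

For example, take $p=3$ and $s=d^{1/4}$. The local theory of TTP covers about $d^{3/8}$ components, and methods for dense components reach $d^{3/2}$. We recover $d^{9/4-\epsilon}$. This exceeds $d^2$, an upper bound on the rank of every $d\times d\times d$ tensor, so it is sparsity that singles out the decomposition.

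Our method isolates each component through a constant number of its coordinates, and then refines all components jointly. Isolation is hardest when $s>\sqrt d$, because every entry of the tensor may then mix polynomially many components. We show that contracting copies of the data along a small periodic lattice approximates, entry by entry, a tensor of much higher order with the same components. In that tensor the components hardly overlap.

### 1.1 Comparison with Related Work

For dense random third-order tensors, Ma, Shi and Steurer (2016) and Ding et al. (2022) reach $K\approx d^{3/2}$ in polynomial time. Jha, Mazzali and Xu (2026) pass $d^{p/2}$ for $p=3,4$, but need subexponential time to gain a polynomial factor. For generic third-order tensors, Kothari, Moitra and Wein (2025) reach $(2-\epsilon)d$. None of these results exploits sparsity.

Luo and Zhang (2022), Choo and d'Orsi (2021) and Fu and Sohn (2026) study the computational limits for one sparse component in noise. Choo and d'Orsi also treat several components with disjoint supports, which forces $K\le d/s$. At $K=1$, formula (1.1) gives the known threshold for sparse tensor PCA. Treating the other components as Gaussian noise is a familiar heuristic, and it predicts (1.1). Our results show that the prediction is correct, although the interference is dependent and highly structured.

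The closest work in technique is Wein (2023), on estimating one dominant dense component by low-degree polynomials. From it we take the use of tensor networks with distinct edge labels, and the idea of basing a lower bound on terms that are linear in each component. That paper also suggests using side information to break the symmetry between components. Raising the order of a tensor by a network goes back to Hopkins et al. (2016) and Ding et al. (2022). The new ingredients here are a uniform entrywise approximation for sparse components, and an analytic argument that extracts the dependence on sparsity in the lower bound.

For very sparse components, our isolation step is related to clique recovery in random intersection graphs (Behrisch and Taraz, 2006; Göbel, Ruff and Schiller, 2025). The use of spectral-norm constraints while removing the bias of a first estimate follows Anandkumar, Ge and Janzamin (2014).

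### 1.2 Notation

We write $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The parameters $p\ge3$, $\epsilon\in(0,1/2)$ and $\bar w\ge1$ are fixed, constants $c,C$ may depend on them, and $d$ is sufficiently large. The relation $a\lesssim b$ means $a\le(\log d)^Cb$. "With high probability" means with probability $1-o(1)$. Running times count arithmetic operations.

### 1.3 Paper Organization

Section 2 describes the model and the method. Section 3 states the results, and Section 4 discusses their scope. The supplementary materials specify the isolation procedures and give all proofs.

## 2 Overcomplete Sparse Tensor Decomposition

This section sets up the model and then presents the two stages of our estimator.

### 2.1 Preliminary

Let $V$ be the disjoint union of $V_1,\dots,V_p$, each a copy of $\{1,\dots,d\}$. Elements of $V$ are *coordinates*, and elements of $V_1\times\dots\times V_p$ are *entries*. We write $v\in e$ when $v$ is a coordinate of $e$. For vectors $x_1,\dots,x_K\in\mathbb R^V$, put $\mathbf a_{r,j}=s^{-1/2}x_r|_{V_j}$. We observe

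$$\widehat{\mathcal T}=\mathcal T+\mathcal E,\qquad \mathcal T=\sum_{r=1}^K\mathcal T_r,\qquad \mathcal T_r=w_r\,\mathbf a_{r,1}\circ\dots\circ\mathbf a_{r,p}.\tag{2.1}$$

Let $S_r$ be the support of $x_r$, and let $S_{r,j}=S_r\cap V_j$. The support of $\mathcal T_r$ is the *box* $Q_r=S_{r,1}\times\dots\times S_{r,p}$. We also use

$$\rho=s/d,\qquad h=\min\{s,\sqrt d\},\qquad X_r(e)=\prod_{v\in e}x_r(v),\qquad Y=s^{p/2}\widehat{\mathcal T}.$$

Thus $N_*=(d/h)^p$. For Gaussian noise, $Y=\sum_rw_rX_r+\tau G$, where $G$ has independent standard normal entries and $\tau=\sigma s^{p/2}$. Note that $K\rho^p+\tau^2=N\rho^p$.

### 2.2 Isolate-and-Refine Method

Suppose $N\le d^{-\epsilon}N_*$. We distinguish two cases, each with an accuracy parameter $\delta\le d^{-\epsilon/4}$.

- **Case I:** $s\le d^{1/2-\epsilon/(4p)}$. Here $N\rho^p\le d^{-\epsilon}$, and we set $\delta=d^{-\epsilon/4}$.
- **Case II:** $s>d^{1/2-\epsilon/(4p)}$. Here $(d/h^2)^p\le d^{\epsilon/2}$, so $N\le d^{-\epsilon/2}h^p$, and we set $\delta=h^{-1/2}$.

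The isolation stage returns *pilot* tensors $P_1,\dots,P_K$. We call them *accurate* if, after relabeling,

$$|P_r(e)-w_rX_r(e)|\le\delta d^{-\epsilon/10}\,|w_rX_r(e)|\quad\text{for all }r,e.\tag{2.2}$$

Accurate pilots reveal $K$ and all the boxes.

To start the refinement, choose an entry $e^0\in Q_r$. For $j\ge2$, let $\mathbf b^0_{r,j}$ be the mode-$j$ fiber of $P_r$ through $e^0$, scaled to unit length. Let $\mathbf b^0_{r,1}$ be the mode-1 fiber, scaled so that $\mathbf b^0_{r,1}\circ\dots\circ\mathbf b^0_{r,p}$ equals $s^{-p/2}P_r$ at $e^0$.

Write $\mathbf B=(\mathbf B_1,\dots,\mathbf B_p)$, where $\mathbf B_j$ has columns $\mathbf b_{r,j}$. With $\Lambda=(1+K/d)^{1/2}\log d$, let $\mathcal C$ be the convex set defined by

$$\operatorname{supp}\mathbf b_{r,j}\subseteq S_{r,j},\quad \|\mathbf b_{r,j}-\mathbf b^0_{r,j}\|_\infty\le\frac{\delta}{\sqrt s},\quad \|\mathbf B_j\|\le\Lambda\quad(j\geq1),\qquad \langle\mathbf b_{r,j},\mathbf b^0_{r,j}\rangle=1\quad(j\ge2).\tag{2.3}$$

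Finally, let $\Phi(\mathbf B)=\sum_r\mathbf b_{r,1}\circ\dots\circ\mathbf b_{r,p}$, and let $\Phi_{\mathbf B}$ be the first-order Taylor polynomial of $\Phi$ at $\mathbf B$.

### 2.3 Algorithm

**Algorithm 1** (Isolate and Refine)

1. **Input:** $\widehat{\mathcal T}$, $s$, $\epsilon$ and a numerical tolerance $\gamma\in(0,1)$.
2. Compute pilots by Algorithm 2 in Case I, or by Algorithm 3 in Case II (Section S.1).
3. Form $\mathbf B^0$ and $\mathcal C$, and set $\mathbf B=\mathbf B^0$.
4. Repeat $\lceil\log_2(d^p/\gamma)\rceil$ times: replace $\mathbf B$ by a point $\mathbf B^+\in\mathcal C$ that minimizes $\|\widehat{\mathcal T}-\Phi_{\mathbf B}(\mathbf B^+)\|_F^2$ to within $\gamma^2$.
5. **Output:** the tensors $\widehat{\mathcal T}_r=\mathbf b_{r,1}\circ\dots\circ\mathbf b_{r,p}$.

The algorithm is not given $K$, $\sigma$, the weights or the distribution of the nonzero values. Each update in Step 4 is a convex program. If any step cannot be carried out, the algorithm reports failure.

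## 3 Theoretical Analysis

We first analyze the refinement and the complete algorithm, and then turn to the computational and statistical limits.

**Assumption 3.1 (Random sparse components).** We have $d^\epsilon\le s\le d^{1-\epsilon}$ and $1\le K\le d^p$. The weights $w_r\in[1,\bar w]$ are deterministic. The variables $x_r(v)$ are independent. Each is zero with probability $1-\rho$, and otherwise is a copy of a symmetric variable $\xi$ with $\mathbb E\xi^2=1$ and $1/\log d\le|\xi|\le\log d$.

**Assumption 3.2 (Noise).** The entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the components. The value $\sigma=0$ is allowed.

### 3.1 Local Statistical Rate

Let $\eta$ be the largest value of $|\langle\mathcal E,\mathcal U\rangle|$ over rank-one tensors $\mathcal U$ of unit norm supported in one of the boxes $Q_r$. With high probability, $\eta$ is at most the sparse spectral norm $\eta(\mathcal E,2s)$ of Sun et al. (2017).

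**Theorem 3.3 (Local statistical rate).** Suppose Assumption 3.1 holds and $K\le d^{-\epsilon}N_*$. With high probability, the following holds for every tensor $\mathcal E$ and all accurate pilots. Steps 3–5 of Algorithm 1 run in time polynomial in $d$ and $\log(1/\gamma)$, each $\widehat{\mathcal T}_r$ has support $Q_r$, and

$$\max_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F\le Cd^{-\epsilon/4},\qquad\Big(\frac1K\sum_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F^2\Big)^{1/2}\le C(\eta+\gamma).$$

The second bound has no model error. Without noise, the iterates converge geometrically to the true decomposition.

### 3.2 Global Statistical Rate

Our main result removes the need for a starting point.

**Theorem 3.4 (Global statistical rate).** Suppose Assumptions 3.1 and 3.2 hold and

$$K+\sigma^2d^p\le d^{-\epsilon}\max\{(d/s)^p,\ d^{p/2}\}.$$

Algorithm 1 runs in time polynomial in $d$ and $\log(1/\gamma)$. With high probability it returns exactly $K$ tensors which, after relabeling, have supports $Q_1,\dots,Q_K$ and satisfy

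$$\max_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F\le Cd^{-\epsilon/4},\qquad\Big(\frac1K\sum_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F^2\Big)^{1/2}\le C(\sigma\sqrt s+\gamma).$$

**Remark 3.5.** The rate $\sigma\sqrt s$ is that of an oracle. Let $|\xi|$ be uniform on a fixed interval, and reveal everything except the nonzero magnitudes in one vector $\mathbf a_{r,1}$. About $s$ independent unknowns remain. Each ranges over an interval of length of order $s^{-1/2}$, and is observed in Gaussian noise of order $\sigma\le s^{-1/2}$. The Bayes squared error is then of order $\sigma^2s$.

### 3.3 Computational Lower Bound

We use the low-degree framework, a standard form of evidence for average-case hardness (Kunisky, Wein and Bandeira, 2019). Fix a set $Z\subseteq V$. Let $\mathbb P_0$ be the model with all $w_r=1$, and let $\mathbb P_1$ be the same model conditioned on $Z\subseteq S_1$.

**Theorem 3.6 (Computational lower bound).** Suppose Assumptions 3.1 and 3.2 hold and $N\ge d^\epsilon N_*$. Let $D=\lfloor d^{\epsilon/(10p)}\rfloor$ and $|Z|\le D$. Every polynomial $f$ of degree at most $D$ in the entries of $\widehat{\mathcal T}$ satisfies

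$$|\mathbb E_1f-\mathbb E_0f|\le d^{-\epsilon/4}\sqrt{\operatorname{Var}_0f}.$$

The theorem includes $\sigma=0$, where the only obstacle is interference between components.

**Remark 3.7.** Any method that recovers the supports distinguishes $\mathbb P_1$ from $\mathbb P_0$ when $2p/\epsilon\le|Z|\le D$. Permute each mode at random, run the method, and check whether a returned support contains the image of $Z$. Under $\mathbb P_0$, a true support contains it with probability at most $K\rho^{|Z|}=o(1)$. Under $\mathbb P_1$, the permuted model has density $\prod_j\binom{|S_{1,j}|}{z_j}\big/\big[\binom d{z_j}\rho^{z_j}\big]$ with respect to $\mathbb P_0$, where $z_j=|Z\cap V_j|$. By Lemma S.4.1(a) this density is $1+o(1)$ with high probability, so the method still succeeds. In particular, Algorithm 1 solves this testing problem below the threshold.

**Remark 3.8.** Theorem 3.9 of Sun et al. (2017, arXiv version) is stated for noise as large as $\sigma\approx1/s$. For $s\le\sqrt d$, this lies in the hard range above. The explanation is that their SVD initialization needs more than a bound on the sparse spectral norm.

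To see this, fix an odd $s$ and two components with disjoint supports, and let $d\to\infty$. Take $\mathcal E=c\,\mathbf 1_{I_1}\circ\mathbf 1_{I_2}\circ\mathbf 1$, where $I_j$ is the set of unused coordinates in mode $j$. Its sparse norm $c(2s)^{3/2}$ can be made arbitrarily small. The matrix used for initialization is block diagonal, and with high probability its noise block dominates. The first two factors then start inside $I_1,I_2$ and stay there under all power updates, orthogonal to the truth.

### 3.4 Statistical Limit

The next result shows that the obstruction at $N_*$ is computational.

**Theorem 3.9 (Statistical limit).** Suppose Assumptions 3.1 and 3.2 hold, with $\xi=\pm1$ and all $w_r=1$.

(i) If $N\le d^{p-\epsilon}/s$, an exhaustive search returns, with high probability, $K$ tensors with $\max_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F=o(1)$.

(ii) If $N\ge d^{p+\epsilon}/s$, then for any estimator returning $K$ tensors, with high probability none is within Frobenius distance $1/10$ of $\mathcal T_1$.

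## 4 Discussion

Up to factors $d^\epsilon$, sparsity enlarges the computationally feasible range exactly when $s$ is below $\sqrt d$. Interference and noise enter both the computational and the statistical limit through the single quantity $N$.

The exponent in our running time is a very large function of $p$ and $\epsilon$, so a practical method reaching the threshold remains to be found. The analysis uses nonzero values bounded away from zero, up to logarithms. Finally, Theorem 3.6 concerns polynomials and does not exclude all efficient algorithms. In some noiseless models, lattice methods are known to escape such bounds (Zadik et al., 2022).

## References

Anandkumar, A., Ge, R. and Janzamin, M. (2014). Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.

Behrisch, M. and Taraz, A. (2006). Efficiently covering complex networks with cliques of similar vertices. *Theoretical Computer Science* 355.

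Choo, D. and d'Orsi, T. (2021). The complexity of sparse tensor PCA. arXiv:2106.06308.

Ding, J., d'Orsi, T., Liu, C.-H., Steurer, D. and Tiegel, S. (2022). Fast algorithm for overcomplete order-3 tensor decomposition. *COLT*.

Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Göbel, A., Ruff, J. and Schiller, L. (2025). Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

Godsil, C. and Royle, G. (2001). *Algebraic Graph Theory*. Springer.

Hopkins, S., Schramm, T., Shi, J. and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs. *STOC*.

Jha, A. V., Mazzali, D. and Xu, J. (2026). Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.

Kothari, P., Moitra, A. and Wein, A. (2025). Overcomplete tensor decomposition via Koszul–Young flattenings. *FOCS*.

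Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Luo, Y. and Zhang, A. (2022). Tensor clustering with planted structures. *Annals of Statistics* 50.

Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

Sun, W. W., Lu, J., Liu, H. and Cheng, G. (2017). Provable sparse tensor decomposition. *JRSS B* 79. arXiv:1502.01425.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wein, A. (2023). Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*. arXiv:2211.05274.

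Zadik, I., Song, M. J., Wein, A. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

# Supplementary Materials

Section S.1 specifies the isolation procedures. Section S.2 proves the theorems from four lemmas, which are proved in Section S.3. Section S.4 collects auxiliary facts. Throughout,

$$t=\lceil6p^2/\epsilon\rceil,$$

and $\operatorname{cov}(e)$ is the number of boxes $Q_r$ containing the entry $e$.

## S.1 Isolation Procedures

### S.1.1 Case I: Closed Boxes

Let $\Omega=\{e:|Y_e|>d^{-\epsilon/4}\}$. A *$k$-block* is a product $I=I_1\times\dots\times I_p$ with $I_j\subseteq V_j$ and $|I_j|=k$. For $v\in V_j$, let $I[v]$ be this product with $I_j$ replaced by $\{v\}$.

Define $\Gamma(I)$ as the box whose $j$th side consists of those $v\in V_j$ for which at least half of $I[v]$ lies in $\Omega$. A box $Q$ is *closed* if all its sides have size at least $s/2$ and $\Gamma(I)=Q$ for every $t^2$-block $I\subseteq Q$.

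**Algorithm 2** (Isolation by closed boxes)

1. Compute $\Gamma(I)$ for every $t^2$-block $I$, and keep the distinct closed boxes among them. Call an entry *private* if it lies in exactly one of these.
2. In each box, choose a private entry $e^0=(v_1^0,\dots,v_p^0)$.
3. For each coordinate $v$ on side $j$ of that box, choose private entries $e\ni v$ and $e'\ni v_j^0$ of the box that agree in the other modes. Set $y(v)=Y_e/Y_{e'}$.
4. **Output:** for each box, the pilot equal to $Y_{e^0}\prod_{v\in e}y(v)$ at entries $e$ of the box, and zero elsewhere.

### S.1.2 Case II: A Lattice Network

Let $\mathcal H$ be the graph on $\mathbb Z_\ell^2\times\{0,1\}$ in which an edge of mode $j$ joins $(u,0)$ to $(u+g_j,1)$. Here $g_1=(0,1)$, and $g_j=(j-2,0)$ for $2\le j\le p$. Every node has one edge of each mode. For $p=3$, this is the hexagonal lattice on a torus.

Mark $t$ edges, including one of every mode, at mutual distances greater than $2t^4$. We take $\ell>2t^2$ to be a constant large enough for this to be possible. Break each marked edge into two half-edges, called *legs*. Designate $p$ legs, one per mode, as output legs. The other $2t-p$ are seed legs.

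A *leg labeling* $z=(y,e)$ gives each leg a coordinate of its mode. The seed labels $y$ must be distinct, and the output labels form an arbitrary entry $e$. Let $n$ be the number of unmarked edges, and define

$$F(z)=s^{-n}\sum_\phi\ \prod_{\text{nodes }u}Y_{e(u)}.\tag{S.1}$$

The sum is over injective, mode-respecting labelings $\phi$ of the unmarked edges by coordinates not used in $z$. The entry $e(u)$ is formed by the $p$ labels at node $u$. Since $\mathcal H$ has constant size, all values of $F$ can be computed in polynomial time.

**Algorithm 3** (Isolation by a lattice network)

1. For each seed $y$, obtain a tensor $F_y$ from $F(y,\cdot)$ by setting entries of magnitude at most $h^{-1/2}$ to zero.
2. Keep $F_y$ if it has between $s^p/2$ and $3s^p/2$ nonzero entries. Retain one such tensor for each distinct support.
3. **Output:** the pilots $F_y\cdot\langle Y,\operatorname{sign}F_y\rangle/\|F_y\|_1$.

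## S.2 Proof of Main Results

### S.2.1 Proof of Theorem 3.3

We work on the event of Lemma S.4.1. We first show that the truth is feasible, and then that each update contracts the error.

**Step 1.** For $j\ge2$, let $\mathbf b^*_{r,j}$ be the multiple of $\mathbf a_{r,j}$ with $\langle\mathbf b^*_{r,j},\mathbf b^0_{r,j}\rangle=1$. Choose $\mathbf b^*_{r,1}$ so that the outer product is $\mathcal T_r$. By (2.2), each $\mathbf b^0_{r,j}$ equals $\mathbf b^*_{r,j}$ up to entrywise factors $1+O(\delta d^{-\epsilon/10})$. Hence

$$\|\mathbf b^*_{r,1}\|=w_r+o(1),\qquad\|\mathbf b^*_{r,j}\|=1+o(1)\ \ (j\ge2),\qquad\|\mathbf b^*_{r,j}-\mathbf b^0_{r,j}\|_\infty\le\frac{\delta}{2\sqrt s}.$$

Lemma S.4.1(c) gives $\|\mathbf B_j^*\|\le\Lambda/2$. Thus $\mathbf B^*\in\mathcal C$, with inverse-polynomial slack in every inequality. The ellipsoid method, run in the affine space given by the equality constraints, therefore performs each update in polynomial time.

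The nonzero entries of $\mathbf b^*_{r,j}$ have magnitude at least $c/(\sqrt s\log d)$. So every point of $\mathcal C$ has exactly the right supports, and its rank-one terms are within $C\delta$ of the true ones. This proves the support claim and the first bound.

**Step 2.** The second bound rests on the following lemma.

**Lemma S.2.1 (Local geometry).** With high probability there is $\kappa=o(1)$ such that, for all accurate pilots and all $\mathbf B,\mathbf B'\in\mathcal C$,

$$\|\Phi(\mathbf B')-\Phi_{\mathbf B}(\mathbf B')\|_F\le\kappa\|\mathbf B'-\mathbf B\|_F,\tag{S.2}$$

$$\|\Phi_{\mathbf B^*}(\mathbf B)-\mathcal T\|_F\ge\tfrac12\|\mathbf B-\mathbf B^*\|_F.\tag{S.3}$$

Consider one update. Put $a=\|\mathbf B-\mathbf B^*\|_F$, $a_+=\|\mathbf B^+-\mathbf B^*\|_F$ and $\Delta=\Phi_{\mathbf B}(\mathbf B^+)-\Phi_{\mathbf B}(\mathbf B^*)$.

The tensor $\Delta$ is a sum over $r,j$ of rank-one tensors supported in $Q_r$, with norms $O(\|\mathbf b^+_{r,j}-\mathbf b^*_{r,j}\|)$. Hence $|\langle\mathcal E,\Delta\rangle|\le C\eta\sqrt K\,a_+$. Comparing the objective at $\mathbf B^+$ and $\mathbf B^*$, and using (S.2), we get

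$$\|\Delta\|_F^2\le2\langle\widehat{\mathcal T}-\Phi_{\mathbf B}(\mathbf B^*),\Delta\rangle+\gamma^2\le2\kappa a\|\Delta\|_F+C\eta\sqrt K\,a_++\gamma^2.$$

It follows that $\|\Delta\|_F\le2\kappa a+a_+/6+C\eta\sqrt K+\gamma$.

In the other direction, (S.2) and (S.3) give $\|\Phi(\mathbf B^+)-\mathcal T\|_F\ge(1/2-\kappa)a_+$. Two further uses of (S.2) yield

$$\|\Delta\|_F\ge(1/2-\kappa)a_+-\kappa(a+a_+)-\kappa a\ge a_+/3-2\kappa a.$$

Therefore $a_+\le a/2+C\eta\sqrt K+6\gamma$. Initially $a\le d^p$, so at termination $a\le C(\eta\sqrt K+\gamma)$. Since $\sum_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F^2\le Ca^2$, the theorem follows. ■

### S.2.2 Proof of Theorem 3.4

With high probability every box has sides of size at most $2s$. A net of size $e^{Cs}$ in each box and a union bound over the boxes then give $\eta\le C\sigma\sqrt s$. By Theorem 3.3, it remains to show that the pilots are accurate. The next lemma settles Case I.

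**Lemma S.2.2 (Closed boxes).** In Case I, with high probability the closed boxes are exactly $Q_1,\dots,Q_K$, and Algorithm 2 returns accurate pilots.

Case II uses the following approximation.

**Lemma S.2.3 (Entrywise lifting).** In Case II, with high probability there are numbers $\omega_r\in[1/2,C]$ such that every leg labeling $z$ satisfies

$$\Big|F(z)-\sum_r\omega_r\prod_{i=1}^{2t}x_r(z_i)\Big|\le h^{-1/2}d^{-\epsilon/8}.$$

For a seed $y$, let $R(y)$ be the set of $r$ for which $S_r$ contains all labels of $y$. Lemma S.4.1(d) gives $|R(y)|<t$. Up to the error in Lemma S.2.3,

$$F(y,\cdot)=\sum_{r\in R(y)}\beta_rX_r,\qquad|\beta_r|\ge(\log d)^{-C}.$$

Hence the support of $F_y$ lies in the union of these boxes, and contains every entry that lies in exactly one of them. By Lemma S.4.1(a,b), each box has $(1+o(1))s^p$ entries and any two share $o(s^p)$. The support of $F_y$ therefore has size $(|R(y)|+o(1))s^p$. So $F_y$ is kept exactly when $R(y)$ is a singleton $\{r\}$, and its support is then $Q_r$.

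Every $r$ occurs in this way. Indeed, choose a seed inside each $S_r$ by a rule depending only on $S_r$. The probability that one of these seeds lies in another support is at most $K^2\rho^t=o(1)$.

It remains to check the scaling. A retained $F_y$ equals $\beta_rX_r$ with entrywise relative error $\lesssim\delta d^{-\epsilon/8}$. In particular, $\operatorname{sign}F_y=\operatorname{sign}(\beta_r)\operatorname{sign}X_r$.

Given $x_r$, the variables $\langle X_{r'},\operatorname{sign}X_r\rangle$ for $r'\ne r$ are independent and symmetric. By Lemma S.4.1(b), their magnitudes are $\lesssim(s/h)^p$. Apply Hoeffding's inequality conditionally on those magnitudes, and a Gaussian tail bound to the noise. With high probability, for all $r$,

$$\big|\langle Y,\operatorname{sign}X_r\rangle-w_r\|X_r\|_1\big|\lesssim\sqrt K(s/h)^p+\sigma s^p\le2\sqrt N(s/h)^p.$$

Since $s^p\lesssim\|X_r\|_1$, the relative error is $\lesssim\sqrt Nh^{-p}\le h^{-p/2}d^{-\epsilon/4}$. The output of Algorithm 3 thus satisfies (2.2). ■

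### S.2.3 Proof of Theorem 3.6

We construct a centered variable $u$ of small variance such that $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[uf]$ whenever $\deg f\le D$. This is a dual certificate in the spirit of Sohn and Wein (2025).

**Step 1.** Put $\lambda=N\rho^p$. We write $Y=X_1+\zeta_1+\dots+\zeta_m+Y'$ with independent summands and identically distributed $\zeta_i$, as follows.

- If $K\ge N/2$, take $m=K-1$ and $\zeta_i=X_{i+1}$.
- Otherwise, split $\tau G$ into $m=2D$ independent Gaussian tensors of equal variance.

In both cases $m\ge2D$. The entries of $\zeta_i$ are centered and uncorrelated, with a common variance $\nu$ satisfying $m\nu\ge\lambda/4$.

For a tensor $\theta$, define

$$M(\theta)=\mathbb E_0e^{\langle\theta,X_1\rangle},\quad M_Z(\theta)=\mathbb E_1e^{\langle\theta,X_1\rangle},\quad\Psi=\frac{M_Z}M-1,\quad\mu(\theta)=\frac1\nu\nabla\log\mathbb Ee^{\langle\theta,\zeta_1\rangle}.$$

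The linear part of $\mu$ is the identity, and $\mu(0)=0$. So there is a unique power series with

$$\Psi(\theta)=\sum_{|\alpha|\ge1}c_\alpha\,\mu(\theta)^\alpha,\tag{S.4}$$

where $\alpha$ ranges over multisets of entries. Let $V(\alpha)$ be the set of coordinates occurring in $\alpha$, and put $L=\log^pd$.

**Lemma S.2.4 (Coefficient bound).** We have $c_\alpha=0$ unless every coordinate occurs an even number of times in $\alpha$. Moreover, if $|\alpha|=k$, then

$$|c_\alpha|\le(192k^{p+1}L^3)^k\,\rho^{|V(\alpha)\setminus Z|}.$$

**Step 2.** For $\alpha=\{e_1,\dots,e_k\}$ with $1\le k\le D$, let

$$\Xi_\alpha=\frac1{(m)_k\,\nu^k}\sum_{i_1,\dots,i_k\text{ distinct}}\zeta_{i_1}(e_1)\cdots\zeta_{i_k}(e_k),$$

where $(m)_k=m(m-1)\cdots(m-k+1)$. By independence,

$$\mathbb E_0[\Xi_\alpha e^{\langle\theta,Y\rangle}]=\mu(\theta)^\alpha\,\mathbb E_0e^{\langle\theta,Y\rangle}.$$

In a product $\Xi_\alpha\Xi_\beta$, a term has nonzero mean only if both factors use the same summands $\zeta_i$ at the same entries. Hence the $\Xi_\alpha$ are centered and orthogonal, and

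$$\mathbb E\,\Xi_\alpha^2=\frac{\alpha!}{(m)_k\nu^k}\le(8k/\lambda)^k.$$

Set $u=\sum_{1\le|\alpha|\le D}c_\alpha\Xi_\alpha$. By (S.4), the series $\mathbb E_0[ue^{\langle\theta,Y\rangle}]$ agrees through degree $D$ with

$$\Psi(\theta)\,\mathbb E_0e^{\langle\theta,Y\rangle}=\mathbb E_1e^{\langle\theta,Y\rangle}-\mathbb E_0e^{\langle\theta,Y\rangle}.$$

Comparing coefficients gives $\mathbb E_0[uf]=\mathbb E_1f-\mathbb E_0f$ for $\deg f\le D$.

**Step 3.** If $c_\alpha\ne0$ and $|\alpha|=k$, then $i=|V(\alpha)\setminus Z|$ is at most $pk/2$. For given $i$ and $k$, there are at most $(pd)^i(i+|Z|)^{pk}\le(pd)^i(pD)^{pk}$ such multisets. Also $d\rho^2\le(s/h)^2$ and $s/h\ge1$. Lemma S.2.4 therefore gives

$$\mathbb Eu^2\le\sum_{k=1}^D\Big(CD^{3p+3}L^6\,\frac{(s/h)^p}\lambda\Big)^k=\sum_{k=1}^D\Big(CD^{3p+3}L^6\,\frac{N_*}N\Big)^k\le d^{-\epsilon/2},$$

because $D^{3p+3}\le d^{0.4\epsilon}$. Since $\mathbb Eu=0$, the Cauchy–Schwarz inequality completes the proof. ■

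### S.2.4 Proof of Theorem 3.9

**Part (i).** Let $\mathfrak U$ consist of the tensors $\mathcal U=\mathbf u_1\circ\dots\circ\mathbf u_p$ whose factors have entries in $\{0,\pm s^{-1/2}\}$ and satisfy $|\|\mathbf u_j\|^2-1|\le s^{-1/3}$. Then $|\mathfrak U|\le e^{Cs\log d}$, and with high probability $\mathfrak U$ contains every $\mathcal T_r$.

Fix $\mathcal U\in\mathfrak U$. The variables $z_r=\langle\mathcal T_r,\mathcal U\rangle$ are independent and symmetric, with $\mathbb Ez_r^2\le2d^{-p}$. Hoeffding's inequality for each of the $p$ factors gives

$$\mathbb P(|z_r|>y)\le2p\exp(-sy^{2/p}/4).\tag{S.5}$$

Put $y_0=(\log d)^{-9}$, $\theta=s\log^2d$ and $\bar z_r=z_r\mathbf 1(|z_r|\le y_0)$. For $y\le y_0$, we have $\theta y\le sy^{2/p}/\log d$. Integrating (S.5) shows that the range $1/\theta<|z_r|\le y_0$ contributes at most $C\theta\exp(-s\theta^{-2/p}/5)\le d^{-p}$ to $\mathbb Ee^{\theta|\bar z_r|}$. By symmetry, $\mathbb Ee^{\theta\bar z_r}\le1+3\theta^2d^{-p}$. Consequently,

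$$\mathbb E\exp\Big\{\theta\Big(\sum_r\bar z_r+\langle\mathcal E,\mathcal U\rangle\Big)\Big\}\le\exp(3\theta^2Nd^{-p})\le e^s.$$

Let $R_{\mathcal U}=\{r:|z_r|>y_0\}$. By (S.5), $\mathbb P(|R_{\mathcal U}|\ge k)\le(2pKe^{-s/(4\log^6d)})^k$. A union bound now shows that, with high probability, every $\mathcal U\in\mathfrak U$ satisfies

$$\langle\widehat{\mathcal T},\mathcal U\rangle=\sum_{r\in R_{\mathcal U}}z_r+O(1/\log d),\qquad|R_{\mathcal U}|\le\log^8d.$$

Accept $\mathcal U$ if this score is at least $1-(\log d)^{-1/2}$. By Lemma S.4.1(a,b), every $\mathcal T_r$ is accepted. The same lemma and Gershgorin's theorem give $\sum_{r\in R_{\mathcal U}}\langle\mathbf a_{r,j},\mathbf u_j\rangle^2\le1+o(1)$ for each $j$. Hölder's inequality then yields $\sum_{r\in R_{\mathcal U}}|z_r|^{2/p}\le1+o(1)$.

An accepted $\mathcal U$ must therefore have $\max_rz_r\ge1-o(1)$, so it is within $o(1)$ of some $\mathcal T_r$. Distinct true terms are at distance $\sqrt2+o(1)$. Any maximal 1-separated set of accepted tensors is thus the required output.

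**Part (ii).** The mutual information between $(\mathcal T_r)_{r\le K}$ and $\widehat{\mathcal T}$ is at most the entropy of $\mathcal T$, which is at most $d^p\log(2K+1)$. By the Gaussian channel bound, it is also at most $\mathbb E\|\mathcal T\|_F^2/(2\sigma^2)=K/(2\sigma^2)$. The terms are independent and identically distributed, so

$$I(\mathcal T_1;\widehat{\mathcal T})\le\min\Big\{\frac{d^p\log(2K+1)}K,\ \frac1{2\sigma^2}\Big\}\le\frac{Cd^p\log d}N=o(s).$$

By the Chernoff and Hoeffding bounds, two independent copies of $\mathcal T_1$ are within distance $1/5$ with probability at most $e^{-2cs}$. Every fixed ball of radius $1/10$ thus has probability at most $e^{-cs}$. An output independent of $\mathcal T_1$ would succeed with probability at most $Ke^{-cs}$. By data processing for relative entropy, the actual success probability is at most

$$\frac{I(\mathcal T_1;\widehat{\mathcal T})+\log2}{cs-\log K}=o(1).\qquad■$$

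## S.3 Proofs of Lemmas S.2.1–S.2.4

### S.3.1 Proof of Lemma S.2.1

Let $\mathbf U=\mathbf B'-\mathbf B$ for (S.2), and $\mathbf U=\mathbf B-\mathbf B^*$ for (S.3). In each case write the tensor on the left as $\sum_r\mathcal Z_r$, where $\mathcal Z_r$ comes from component $r$. The columns of $\mathbf U$ have norm $O(\delta)$, and $\|\mathbf U_j\|\le2\Lambda$.

**Stage 1: diagonal terms.** In (S.2), every term of $\mathcal Z_r$ has at least two factors from $\mathbf U$. Thus $\sum_r\|\mathcal Z_r\|_F^2\le C\delta^2\|\mathbf U\|_F^2$.

In (S.3), $\mathcal Z_r=\sum_j\mathcal Z_{r,j}$, where $\mathcal Z_{r,j}$ is $\mathcal T_r$ with $\mathbf b^*_{r,j}$ replaced by $\mathbf u_{r,j}$. For $j\ge2$ we have $\mathbf u_{r,j}\perp\mathbf b^0_{r,j}$, and hence $|\langle\mathbf u_{r,j},\mathbf b^*_{r,j}\rangle|\le\delta\|\mathbf u_{r,j}\|$. Each product $\langle\mathcal Z_{r,i},\mathcal Z_{r,j}\rangle$ with $i\ne j$ contains such a factor. Therefore $\sum_r\|\mathcal Z_r\|_F^2\ge(1-o(1))\|\mathbf U\|_F^2$.

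**Stage 2: Case I.** Each $\mathcal Z_r$ is a sum of boundedly many rank-one tensors supported in $Q_r$. Each has one factor $\mathbf u_{r,j}$, and its other factors have entries $\lesssim s^{-1/2}$. By Lemma S.4.2(c),

$$\Big|\sum_{r\ne r'}\langle\mathcal Z_r,\mathcal Z_{r'}\rangle\Big|\le\sum_r\sum_{e\in Q_r}(\operatorname{cov}(e)-1)\mathcal Z_r(e)^2\lesssim d^{-\epsilon/2}\|\mathbf U\|_F^2.$$

Together with Stage 1, this proves both inequalities.

**Stage 3: Case II.** Here $\Lambda^2h^{2-p}\lesssim h^{-1}+Kh^{-p}\le h^{-1}+d^{-\epsilon/2}$.

For (S.2), also expand $\mathbf B=\mathbf B^*+(\mathbf B-\mathbf B^*)$. The remainder becomes a sum of at most $3^p$ tensors $\sum_r\mathbf v_{r,1}\circ\dots\circ\mathbf v_{r,p}$. In each, two factor matrices are $\mathbf U_i$ and $\mathbf U_j$ for some $i\neq j$. Every other factor matrix comes from $\mathbf B^*$ or from a difference of two points of $\mathcal C$. Its distinct columns have inner products $\lesssim1/h$, by Lemma S.4.1(b) in the first case and by $\delta^2=1/h$ in the second. The squared norm of such a tensor is therefore

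$$\lesssim\delta^2\|\mathbf U\|_F^2+h^{2-p}\|\mathbf U_i^\top\mathbf U_i\|_F\|\mathbf U_j^\top\mathbf U_j\|_F\lesssim(\delta^2+\Lambda^2h^{2-p})\|\mathbf U\|_F^2.$$

This proves (S.2).

For (S.3) and $i\ne j$, the same reasoning gives

$$\Big|\sum_{r\ne r'}\langle\mathcal Z_{r,i},\mathcal Z_{r',j}\rangle\Big|\lesssim h^{2-p}\|\mathbf U_i^\top\mathbf B_i^*\|_F\|\mathbf U_j^\top\mathbf B_j^*\|_F\le\Lambda^2h^{2-p}\|\mathbf U\|_F^2.$$

For $i=j$, the sum has magnitude at most $C\|\mathbf W_j-\mathbf I\|\,\|\mathbf U_j\|_F^2$. Here $\mathbf W_j$ is the Gram matrix of the $K$ unit tensors formed as the outer product of $\mathbf a_{r,l}/\|\mathbf a_{r,l}\|$ over $l\ne j$. If a factor vanishes, use a uniformly random unit vector in its place.

These tensors are independent, and isotropic by sign and permutation symmetry. Lemmas S.4.4 and S.4.1(a,b) give $\mathbb E\|\mathbf W_j-\mathbf I\|\lesssim\sqrt Kh^{1-p}\le h^{-1/2}$. By Markov's inequality, $\|\mathbf W_j-\mathbf I\|=o(1)$ with high probability. Stage 1 now yields (S.3). ■

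### S.3.2 Proof of Lemma S.2.2

We work on the events of Lemmas S.4.1 and S.4.2. With high probability, all noise entries of $Y$ are $\lesssim d^{-\epsilon/2}$. Nonzero entries of $w_rX_r$ have magnitude at least $(\log d)^{-p}$. Hence

$$\{e:\operatorname{cov}(e)=1\}\subseteq\Omega\subseteq\{e:\operatorname{cov}(e)\ge1\}.\tag{S.6}$$

**Stage 1: true boxes are closed.** Let $I\subseteq Q_r$ be a $k$-block with $k=t^2$, and let $v$ be any coordinate. Let $W$ be the set of coordinates of $I[v]$, so that $|W|\le pk$.

A box $Q_{r'}$ with $r'\ne r$ that meets $I[v]$ has $|S_{r'}\cap W|\ge p$. By Lemma S.4.2(a), it covers at most $tk^{p-3}|S_{r'}\cap W|$ entries of $I[v]$. By Lemma S.4.2(b), these boxes together cover at most

$$tk^{p-3}\cdot2p^2k/\epsilon\le k^{p-1}/3$$

entries. By (S.6), at least half of $I[v]$ lies in $\Omega$ if and only if $v\in S_r$. So $\Gamma(I)=Q_r$.

**Stage 2: closed boxes are true.** Let $Q$ be closed, and take a $k$-block $I'\subseteq Q$ with $k=t^3$ and coordinate set $W$. At least half of each $t^2$-block inside $I'$ lies in $\Omega$. By averaging, the same holds for $I'$.

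Suppose no true box contains a $t^2$-block of $I'$. Then each $Q_r$ covers at most $t^2k^{p-2}|S_r\cap W|$ entries of $I'$. By Lemma S.4.2(b), the total is at most $t^2k^{p-2}\cdot2p^2k/\epsilon\le k^p/3$, contradicting (S.6). So some $t^2$-block $I\subseteq Q$ lies in a true box $Q_r$, and $Q=\Gamma(I)=Q_r$.

**Stage 3: values.** The true boxes are distinct by Lemma S.4.2(a). By Lemma S.4.2(c), all but an $o(1)$ fraction of every slice of $Q_r$ is private. The entries requested in Algorithm 2 therefore exist. At a private entry of $Q_r$, $Y_e$ equals $w_rX_r(e)$ with relative error $\lesssim d^{-\epsilon/2}$. So $y(v)$ equals $x_r(v)/x_r(v_j^0)$ with relative error of the same order. Multiplying these estimates gives (2.2). ■

### S.3.3 Proof of Lemma S.2.3

**Stage 1: expansion.** Fix $z$. Expand (S.1) by choosing, at each node, one of the summands $w_rX_r$ or $\tau G$ of $Y$. The *pattern* $\pi$ of a choice is the following partition of the nodes. Nodes choosing the same component form a signal class, and each node choosing noise forms a noise class by itself. There are boundedly many patterns. Let $F_\pi$ be the sum of all terms with pattern $\pi$.

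The pattern with one class contributes

$$\sum_r\Big(w_r^{2\ell^2}s^{-n}\sum_\phi\prod_fx_r(\phi(f))^2\Big)\prod_ix_r(z_i),$$

where $f$ ranges over the unmarked edges. Define $\omega_r$ as the expression in parentheses, with the sum extended to all mode-respecting labelings. It equals $w_r^{2\ell^2}$ times a product of $n$ factors $\|\mathbf a_{r,j}\|^2$. On the event of Lemma S.4.1, it lies in $[1/2,C]$.

The added labelings repeat a label or use one from $z$, so they change the expression by $\lesssim1/s$. By Lemma S.4.1(d), fewer than $t$ indices $r$ contribute. The one-class pattern thus gives the main term, with error $\lesssim1/s\le h^{-1/2}d^{-\epsilon/4}$.

**Stage 2: moments of the other patterns.** Let $\pi$ have $k\ge2$ classes. An edge of $\mathcal H$ is *cut* if its ends lie in different classes. Let $b$ be the number of unmarked cut edges.

Condition on all the variables $x_r(z_i)$. For a signal class $A$, put

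$$g_A(r)=w_r^{|A|}\prod_{\text{legs }i\text{ at nodes of }A}x_r(z_i),\qquad\psi_A=\Big(\sum_rg_A(r)^2\Big)^{1/2}.$$

For a noise class, put $\psi_A=\sqrt N$. In all cases $\psi_A\lesssim\sqrt N$. We claim that, for each fixed even $q$, the conditional moment satisfies

$$(\mathbb EF_\pi^q)^{1/q}\lesssim h^{-b}\prod_A\psi_A.\tag{S.7}$$

Expand $F_\pi^q$ using $q$ copies of the network. Group the terms according to which edges share a label and which signal classes share a component. There are boundedly many groupings. A term has nonzero mean only if each remaining variable $x_r(v)$ or $G_e$ occurs an even number of times. This has two consequences.

First, *a label on a cut edge also lies on a cut edge in another copy.* Suppose the edge has a signal end with component $r$, and label $v$. By injectivity, $x_r(v)$ occurs exactly once in that copy. It must occur an odd number of times in another copy, where it can only come from a cut edge. Suppose instead that both ends choose noise. Distinct nodes of one copy read distinct entries, since each has at least two unmarked edges and two nodes share at most one edge. The Gaussian variable at either end must therefore recur at a noise node of another copy, and all edges at a noise node are cut.

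Second, *every component that is used is used in at least two copies.* By Lemma S.4.3(c), each signal class has an unmarked cut edge, and the preceding argument applies to it.

We now bound the sum for one grouping. Since $\tau\le\sqrt N\rho^{p/2}$, we may assign $\sqrt N$ to each noise node, and $\rho^{1/2}$ to each unmarked edge end at that node. Each distinct variable $x_r(v)$ contributes a moment $\lesssim\rho$, and the Gaussian moments are bounded. Consider a group of edges sharing a label. There are at most $d$ choices for the label.

- If no edge in the group is cut, the group contributes $\lesssim d\rho=s$.
- Otherwise, at least two of its edges are cut. Then the group has two distinct components, or one component and at least two noise ends, or at least four noise ends. In each case it contributes $\lesssim d\rho^2\le(s/h)^2$.

As $s\geq1$ and $s/h\ge1$, these contributions are bounded by a factor $s$ for each uncut edge and $s/h$ for each cut edge. After the normalization $s^{-nq}$, their product is $\lesssim h^{-bq}$.

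Finally, a group of classes $A_1,\dots,A_m$ sharing a component has $m\ge2$. The sum over that component is at most $\sum_r\prod_i|g_{A_i}(r)|\le\prod_i\psi_{A_i}$. This proves (S.7).

**Stage 3: counting cut edges.** Assume that every $t$ labels of the seed lie together in fewer than $t$ supports. This event depends only on the conditioned variables, and is implied by Lemma S.4.1(d). We show that

$$h^{-b}\prod_A\psi_A\lesssim h^{-1/2}d^{-\epsilon/4}.\tag{S.8}$$

Let $\bar b\le b+t$ be the number of all cut edges of $\mathcal H$, marked or not.

Suppose first that $\bar b>t^2$. Lemma S.4.3(a) gives $\bar b\ge pk/2$. Since $1\le N\le d^{-\epsilon/2}h^p$,

$$h^{-b}N^{k/2}\le h^{t-\bar b}N^{\bar b/p}\le h^td^{-\epsilon t^2/(2p)}\le d^{-1},$$

which proves (S.8).

Now suppose $\bar b\le t^2$. By Lemma S.4.3(b), one signal class $A_0$ contains all but at most $2t^4$ nodes. Split the remaining nodes into their $J\ge1$ connected pieces in $\mathcal H$. Each piece touches at most one marked edge, and different pieces touch disjoint sets of edges.

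Suppose a piece meets $k'$ classes. Each of its $k'$ parts has at least $p$ boundary edges, and so does the piece itself. All these edges are cut, and each is counted twice. The piece therefore touches at least $(pk'+p)/2-1\ge(pk'+1)/2$ unmarked cut edges. Summing over the pieces gives $b\ge p(k-1)/2+J/2$. Hence

$$h^{-b}\prod_A\psi_A\lesssim\psi_{A_0}(Nh^{-p})^{(k-1)/2}h^{-J/2}\le\psi_{A_0}\,d^{-\epsilon/4}h^{-J/2}.$$

If $J>p$, then (S.8) follows from $\psi_{A_0}\lesssim h^{p/2}$. If $J\le p$, at most $2p$ legs lie outside $A_0$. Then $A_0$ carries at least $2t-3p\ge t$ seed legs. So fewer than $t$ values $g_{A_0}(r)$ are nonzero, and $\psi_{A_0}\lesssim1$. This again gives (S.8).

**Stage 4: uniformity.** Fix an even $q>30t/\epsilon$. On the event assumed in Stage 3, Markov's inequality with (S.7) and (S.8) gives the conditional bound

$$\mathbb P\big(|F_\pi|>h^{-1/2}d^{-\epsilon/7}\big)\le d^{-q\epsilon/10}\le d^{-3t}.$$

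There are at most $d^{2t}$ leg labelings and boundedly many patterns. A union bound, combined with Stage 1, completes the proof. ■

### S.3.4 Proof of Lemma S.2.4

The idea is to give each coordinate its own complex sparsity parameter. A crude bound on $c_\alpha$ then improves automatically, by the Schwarz lemma.

**Stage 1: restriction.** Changing the sign of all variables $\theta_e$ with $e\ni v$ leaves $\Psi$ unchanged and commutes with $\mu$. This proves the parity claim.

Fix $\alpha$ with $|\alpha|=k$, and put $W=V(\alpha)$. Restrict $\theta$ to the at most $k^p$ entries with all coordinates in $W$. By the sign symmetry, $\mu$ maps this subspace to itself. So $c_\alpha$ can be computed within it.

For a multiset $\beta$, put $m_\beta=\prod_v\mathbb E\xi^{\deg_\beta(v)}$, where $\deg_\beta(v)$ counts the occurrences of $v$. Then $|m_\beta|\le L^{|\beta|}$. For complex parameters $|\rho_v|\le1$, $v\in W$, define

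$$M(\theta)=\sum_\beta\frac{\theta^\beta}{\beta!}m_\beta\prod_{v\in V(\beta)}\rho_v,\qquad\mu_e(\theta)=\frac1{M(\theta)}\sum_\beta\frac{\theta^\beta}{\beta!}m_{\beta+e}\prod_{v\in V(\beta),\,v\notin e}\rho_v.$$

Define $M_Z$ as $M$ with $\rho_v$ replaced by 1 for $v\in Z$, and keep $\Psi=M_Z/M-1$. When the $\zeta_i$ are Gaussian, use $\mu(\theta)=\theta$ instead. Setting all $\rho_v=\rho$ recovers the original functions.

**Stage 2: a uniform bound.** Suppose $a=L\|\theta\|_1\le1/2$. The series for $M$ and $M_Z$ have no linear terms, so $|M-1|,|M_Z-1|\le a^2$ and $|\Psi|\le1$. Likewise $|M\mu_e-\theta_e|\le La^2$, which gives

$$\|\mu(\theta)-\theta\|_1\le3k^pL^3\|\theta\|_1^2.$$

Put $R=1/(48k^pL^3)$. On the complex $\ell_1$ ball of radius $R$, the right side is at most $R/16$. By Cauchy's estimate, $\mu(\theta)-\theta$ is $1/8$-Lipschitz on the ball of radius $R/2$.

For $\|y\|_1\le R/4$, the map $\theta\mapsto y-(\mu(\theta)-\theta)$ is thus a contraction of the latter ball. Its fixed point $\mu^{-1}(y)$ is a uniform limit of iterates, so it is analytic in $y$ and $(\rho_v)$. Apply Cauchy's formula to $\Psi(\mu^{-1}(y))$, with radius $R/(4k)$ in each variable occurring in $\alpha$ and the other variables set to zero. This gives

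$$|c_\alpha|\le(4k/R)^k=(192k^{p+1}L^3)^k\qquad\text{whenever all }|\rho_v|\le1.$$

**Stage 3: the sparsity factor.** Let $v\in W\setminus Z$, and set $\rho_v=0$. Then $\Psi$, and every $\mu_e$ with $v\notin e$, depend only on the variables $\theta_{e'}$ with $v\notin e'$. Hence $\Psi(\mu^{-1}(y))$ does not depend on any $y_e$ with $v\in e$. Since $\alpha$ contains such an entry, $c_\alpha=0$.

So the analytic function $c_\alpha$ vanishes on each hyperplane $\rho_v=0$ with $v\in W\setminus Z$. Applying the Schwarz lemma in these variables, one at a time, multiplies the bound of Stage 2 by $\prod_{v\in W\setminus Z}|\rho_v|$. Setting $\rho_v=\rho$ proves the lemma. ■

## S.4 Auxiliary Lemmas

**Lemma S.4.1.** Under Assumption 3.1, the following hold with high probability for all $r\ne r'$ and all $j$. Parts (a) and (b) fail with probability $O(d^{-10p})$.

(a) Both $|S_{r,j}|/s$ and $\|\mathbf a_{r,j}\|^2$ are within $s^{-1/3}$ of 1.

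(b) We have $|S_r\cap S_{r'}|\lesssim1+s\rho$ and $|\langle\mathbf a_{r,j},\mathbf a_{r',j}\rangle|\lesssim1/h$. The second bound also holds with $s^{-1/2}\operatorname{sign}\mathbf a_{r,j}$ in place of $\mathbf a_{r,j}$.

(c) The matrix $[\mathbf a_{1,j},\dots,\mathbf a_{K,j}]$ has squared spectral norm at most $C(K/d+\log d)$.

(d) Every set of $t$ coordinates lies in fewer than $t$ of the supports $S_r$.

**Proof.** Parts (a) and (b) follow from Bernstein's inequality and a union bound. In (b), each unnormalized sum has variance $O(d\rho^2)$ and terms bounded by $\log^2d$. For (c), apply the matrix Chernoff bound (Tropp, 2012) to the matrices $\mathbf a_{r,j}\mathbf a_{r,j}^\top\mathbf 1(\|\mathbf a_{r,j}\|^2\le2)$, whose means are at most $\mathbf I/d$. Part (d) fails with probability at most $(pd)^t(K\rho^t)^t=o(1)$. ■

**Lemma S.4.2.** Under Assumption 3.1, suppose $s\le d^{1/2-\epsilon/(4p)}$ and $K\rho^p\le d^{-\epsilon}$. With high probability:

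(a) $|S_r\cap S_{r'}|<t$ for all $r\ne r'$.

(b) Every $W\subseteq V$ with $|W|\le pt^3$ satisfies $\sum_{r:|S_r\cap W|\ge p}|S_r\cap W|\le2p|W|/\epsilon$.

(c) For every $r$ and $v\in S_r$, we have $\sum_{e\in Q_r,\,e\ni v}(\operatorname{cov}(e)-1)\le d^{-\epsilon/2}s^{p-1}$.

**Proof.** Part (a) fails with probability at most $K^2(pd\rho^2)^t\le d^{2p}(pd^{-\epsilon/(2p)})^t=o(1)$.

For (b), note that $K\rho^i\le d^{-\epsilon(1+i-p)}\le d^{-\epsilon i/p}$ when $i\ge p$. If $W$ violates the bound, take a minimal family of supports that already violates it. This family has bounded size, so there are boundedly many possibilities for its traces $W_1,\dots,W_m$ on $W$. Distinct supports containing these traces exist with probability at most $\prod_iK\rho^{|W_i|}\le d^{-2|W|}$. A union bound over $W$ proves (b).

For (c), condition on $S_r$, assumed to satisfy the size bound in Lemma S.4.1(a). The other components contribute independent counts, with total mean at most $2s^{p-1}K\rho^p\le2d^{-\epsilon}s^{p-1}$. On the event in (a), each count is at most $t^p$. Apply the Chernoff bound to the counts truncated at $t^p$. Since $d^{-\epsilon/2}s^{p-1}\ge d^\epsilon$, the failure probability is at most $\exp(-cd^\epsilon)$, which allows a union bound over $r$ and $v$. ■

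**Lemma S.4.3.** The graph $\mathcal H$ has the following properties.

(a) Every nonempty proper set of nodes has at least $p$ boundary edges.

(b) After at most $t^2$ edges are deleted, one connected component contains all but at most $2t^4$ nodes.

(c) Deleting the marked edges leaves the graph connected.

**Proof.** The graph is simple, connected and $p$-regular. Translations and the map $(u,i)\mapsto(-u,1-i)$ act transitively on its nodes. The edge connectivity of a finite connected vertex-transitive graph equals its degree (Godsil and Royle, 2001, Lemma 3.3.3). This gives (a).

Edges of modes 2 and 3 form $\ell$ disjoint row cycles. Edges of modes 1 and 2 form $\ell$ disjoint column cycles. Every row meets every column in two nodes. Deleting at most $t^2<\ell$ edges damages at most $t^2$ rows and $t^2$ columns. The undamaged rows and columns form a connected set that misses at most $2t^4$ nodes, which proves (b).

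Suppose deleting the $t$ marked edges disconnected the graph. By (b), some component would have at most $2t^4$ nodes, and by (a) it would touch at least $p$ marked edges. This contradicts their separation and proves (c). ■

**Lemma S.4.4** (Vershynin, 2012, Theorem 5.62). Let $\mathbf y_1,\dots,\mathbf y_K$ be independent random unit vectors in $\mathbb R^m$, with $K\le m$ and $\mathbb E\mathbf y_r\mathbf y_r^\top=\mathbf I/m$. Their Gram matrix $\mathbf W$ satisfies

$$\mathbb E\|\mathbf W-\mathbf I\|\le C\Big(\log K\cdot\mathbb E\max_r\sum_{r'\ne r}\langle\mathbf y_r,\mathbf y_{r'}\rangle^2\Big)^{1/2}.$$
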